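# RankVol: Near-Bayes Segmentation of Noisy Images without Conditional Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Segmentation is usually evaluated by the Dice and IoU metrics. When the pixel labels are independent given the image, the Bayes rule for both metrics ranks the pixel probabilities and then selects a volume. Real masks are strongly dependent, and under arbitrary dependence ranking can lose a constant. We prove that independent noise in the image restores the ranking principle, whatever the distribution of the mask.

Suppose an object of about $s$ pixels on a uniform background is observed through a fixed pixel noise. Ranking the marginal probabilities, and selecting the volume from its conditional distribution, then has mean-square regret $O(s^{-1/2})$, uniformly over mask distributions and image sizes. No ranking rule has a better worst-case rate. The existing RankSEG rule, which selects the volume as if the labels were independent, is asymptotically Bayes on $d$ pixels when $s\gg\sqrt d$, and can lose a constant when $s\ll\sqrt d$. We also treat cluttered scenes, randomized local labeling rules and continuous intensities, and show that our identifiability and locality conditions cannot be dropped. The proofs rest on a bound for posterior covariances that holds for every prior at every fixed noise level.

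## 1 Introduction

A segmentation rule $\delta$ receives an image $X$ and predicts a set of foreground pixels $\delta(X)\subseteq[d]=\{1,\dots,d\}$. Let $Y\in\{0,1\}^d$ be the true mask, $V=\|Y\|_1$ its volume, and $T_S=\sum_{j\in S}Y_j$ its overlap with a set $S$. The two standard metrics score $S$ by $m(T_S,|S|,V)$, where

$$
\text{(Dice)}\quad m(a,\tau,v)=\frac{2a+\gamma}{\tau+v+\gamma},\qquad\qquad
\text{(IoU)}\quad m(a,\tau,v)=\frac{a+\gamma}{\tau+v-a+\gamma}. \tag{1}
$$

Here $\gamma\ge0$, and $0/0$ is given any fixed value in $[0,1]$. Define the conditional score and the regret by

$$
M(S\mid x)=\mathbb E\big[m(T_S,|S|,V)\mid X=x\big],\qquad R_\delta(x)=\max_S M(S\mid x)-M(\delta(x)\mid x).
$$

The excess risk of $\delta$ is $\mathbb E R_\delta(X)$, which is at most $(\mathbb E R_\delta(X)^2)^{1/2}$. All our results hold for both metrics.

Dai and Li (2023) showed that the Bayes rule keeps the pixels with the largest probabilities $p_j(x)=\mathbb P(Y_j=1\mid X=x)$, and that their number can be computed from Poisson-binomial distributions. Their framework, RankSEG, assumes that the labels are independent given $X$, which they identify as a limitation. The assumption fails even in the simplest image models, since uncertainty about a boundary or a lesion affects many labels at once. This paper asks when ranking is justified with no restriction on the dependence within the mask.

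### 1.1 Existing methods

**Independent labels.** The ranking principle for the F-measure goes back to Lewis (1995). Dai and Li (2023) developed it for Dice and IoU, with excess risk bounds, and Wang and Dai (2025) accelerated the computation.

**Structured dependence.** Nowozin (2014) approximated the expected IoU by a ratio of expectations. Nordström et al. (2022) characterized the maximizers of the corresponding ratio for Dice, which is exact when the volume is constant. The closest work is that of Wang and Dai (2026). They assume that label correlations decay as a Gaussian kernel of distance, and bound the error of approximate Dice scores for objects that fill a fixed fraction of the image. They find that modeling dependence helps most for small or low-contrast objects. They also conjecture that the marginal ranking stays close to their dependence-corrected ranking.

**Arbitrary dependence.** The exact Dice rule uses about $d^2$ conditional probabilities (Dembczyński et al., 2011), and rules that assume independence can have constant regret (Waegeman et al., 2014). The exact IoU rule is a Jaccard median, which is NP-hard to compute (Chierichetti et al., 2010). Exactly calibrated convex surrogates need dimension $\Theta(d^2)$ for Dice and $\Theta(2^d)$ for IoU (Zhang, 2026a,b). Zhang (2026b) also gives approximate surrogates for IoU. One has an efficient decoder and a regret guarantee of $3-2\sqrt2$. The others reach any tolerance but come without an efficient decoder.

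**Decorrelation of posteriors.** Pinning lemmas and related results show that posterior correlations are small after random side information is added, or on average over the noise level (Montanari, 2008; Raghavendra and Tan, 2012; Eldan, 2020; Barbier and Panchenko, 2022). We need a bound for the given imaging system at its given noise level. Our argument uses the observation of Chayes et al. (1986) that the likelihood score of $n$ independent variables has size $\sqrt n$. It is in the spirit of the rounding of phase transitions by random fields (Aizenman and Wehr, 1990).

### 1.2 Our contribution

We place the assumption on the imaging noise and leave the distribution of the mask free.

1. We prove that the Bayes rule is, up to a small error, determined by the marginal probabilities and the conditional distribution of the volume (Theorems 2 and 3). This establishes, in terms of regret and for noisy images, the near-optimality of the marginal ranking suggested by Wang and Dai (2026).
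2. We obtain a framework, *RankVol*, with one output per pixel, one small volume classifier and near-linear decoding time, and we bound its excess risk (Theorem 7).
3. We prove that the rate of the mean-square regret is optimal among ranking rules (Theorem 8).
4. We identify $\sqrt d$ as the object size above which RankSEG needs no modification (Theorem 9), and extend its consistency to arbitrary clean images under Gaussian noise (Theorem 10).
5. We show that identifiable noise is necessary, and that the permissible size of a labeling neighborhood has order exactly $\log d$ (Theorem 11).

Throughout, $c$ and $C$ are positive universal constants, and $c_F$ and $C_F$ depend only on the noise distributions. Their values may change from line to line.

## 2 RankVol

### 2.1 Noisy images

**Definition 1 (Noisy image model).** A scene $Z\in\mathcal Z^d$ and a context variable $U$ have an *arbitrary* joint distribution. Given $(Z,U)$, the variables $W_1,\dots,W_d,Y_1,\dots,Y_d$ are independent, with

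$$
W_j\sim F_{Z_j},\qquad Y_j\sim\text{Bernoulli}(\varphi_j),\qquad \varphi_j=\varphi_j(Z_{N_j},U)\in[0,1].
$$

Each neighborhood $N_j\subseteq[d]$ has at most $r$ pixels, and each pixel lies in at most $r$ neighborhoods. The observed image is $X=(U,W)$.

Unless stated otherwise, $\mathcal Z$ is finite and contains a background state $0$, and the noise is *regular*. This means that its densities $f_z$ satisfy

$$
\chi^2:=\max_{z,z'}\int\frac{f_z^2}{f_{z'}}-1<\infty,\qquad
\sigma:=\min_{\|a\|_1=1}\int\Big|\sum_z a_zf_z\Big|>0 .
$$

The second condition says that the $F_z$ are linearly independent. Gaussian distributions with distinct means and a common variance are regular. So are Poisson distributions with distinct positive means, and bit flips with probability in $(0,1/2)$.

Three cases are of particular interest.

- **Arbitrary masks.** Take $Y=Z$ and $r=1$. This is the classical model of Geman and Geman (1984) and Besag (1986), with the Markov prior replaced by any distribution on $\{0,1\}^d$.
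- **Cluttered scenes.** The states are tissue types or gray levels, arranged arbitrarily, and the labels follow a possibly random local rule.
- **Conditional independence.** Take $\mathcal Z=\{0\}$ and let $U$ be the image. This is the model of Dai and Li (2023).

Our bounds involve three quantities:

$$
K=r^2\Big(\frac{1+\chi^2}{\sigma^2}\Big)^{r}\sqrt{(1+\chi^2)^r-1},\qquad
n=\mathbb E\,\#\{j:Z_j\neq0\},\qquad
s_*=\big(\mathbb E[V^{-2};V\ge1]\big)^{-1/2}.
$$

Thus $K$ describes the noise and the neighborhoods, $n\le d$ is the expected non-background area, and $s_*$ is an effective object volume. If every nonempty mask has at least $s$ pixels, then $s_*\ge s$. Empty masks are allowed.

We say that a model has *size at least $s$* if $\sum_j\varphi_j\ge s$ almost surely. In that case $s_*\ge s/\sqrt6$, by Lemma 13.

### 2.2 Bayes segmentation rule

Let $J_\tau(x)$ be a set of $\tau$ pixels with the largest $p_j(x)$, with ties broken arbitrarily. A *ranking rule* is any rule of the form $\delta(x)=J_{\tau(x)}(x)$.

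We will substitute the expected overlap into (1), and it may exceed the realized volume. We therefore extend $m$ to all $a\in[0,\tau]$ and $v\in\{0\}\cup[1,\infty)$. For $v=0$, put $m(a,\tau,0)=m(0,\tau,0)$. For $1\le v<a$, continue $m(\cdot,\tau,v)$ along its tangent line at $v$. This leaves the Dice formula unchanged, and for IoU it gives

$$
m(a,\tau,v)=\frac{v+\gamma}{\tau+\gamma}+(a-v)\frac{\tau+v+2\gamma}{(\tau+\gamma)^2}.
$$

Define

$$
\pi(S\mid x)=\sum_{v=0}^d\mathbb P(V=v\mid X=x)\;m\Big(\sum_{j\in S}p_j(x),\,|S|,\,v\Big).
$$

Since $m$ is nondecreasing in $a$, the score $\pi$ is maximized over all sets by the ranking rule

$$
\delta^\circ(x)=J_{\tau^\circ(x)}(x),\qquad \tau^\circ(x)\in\operatorname*{argmax}_{0\le\tau\le d}\ \pi(J_\tau(x)\mid x).
$$

We call $\delta^\circ$ the population RankVol rule. For Dice, $\pi$ is essentially the blind approximation of Dai and Li (2023), with the Poisson-binomial distribution replaced by the true distribution of the volume.

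**Theorem 2 (The Bayes rule for noisy images).** *In every noisy image model with regular noise,*

$$
\mathbb E R_{\delta^\circ}(X)^2\;\le\;4\,\mathbb E\max_{S\subseteq[d]}\big|M(S\mid X)-\pi(S\mid X)\big|^2\;\le\;C\,\frac{1+K\sqrt n}{s_*}.
$$

There are two main consequences. If $Y=Z$ and nonempty masks have order $s$ pixels, the bound is $O(s^{-1/2})$, however large the image and however complicated the mask distribution. With arbitrary clutter, the bound vanishes whenever $s_*\gg\sqrt d$.

For Gaussian noise we can also allow any contrast, invertible blur and correlated noise. After whitening, all three are described by one matrix $A$.

**Theorem 3 (Linear Gaussian imaging).** *Let $(Y,U)$ have any distribution and let $X=(U,AY+\xi)$, where $\xi$ is an independent standard Gaussian vector. If the eigenvalues of $A^\top A$ lie in $[t,\kappa t]$ with $t>0$, then*

$$
\mathbb E R_{\delta^\circ}(X)^2\le \frac{C}{s_*}\sqrt{\frac{\kappa\,\mathbb EV}{t}}.
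$$

For white noise and objects of order $s$ pixels, the bound has order $1/\sqrt{ts}$. The denominator is the contrast times the square root of the area, which is the signal-to-noise ratio of the object. So dependence can substantially affect the ranking principle only for small or faint objects, in agreement with the experiments of Wang and Dai (2026).

**Remark 4 (Recovery is not required).** The theorems do not assume that the mask can be recovered. The Bayes score may stay far below one. The volume may also stay uncertain by a large factor, as it does in the proof of Theorem 9(ii).

### 2.3 Proposed framework

Fix $\rho\in(0,1]$. Divide the possible volumes into the bin $\{0\}$ and the bins $[(1+\rho)^k,(1+\rho)^{k+1})$ for $k\ge0$. Represent each bin $b$ by its left endpoint $v_b$.

**Step 1 (Probability estimation).** Estimate $p(x)$ by $\widehat q(x)$, using the pixelwise cross-entropy. Estimate the conditional probabilities of the volume bins by $\widehat\nu_b(x)$, using the multiclass cross-entropy. Both losses are strictly proper for their targets under any label dependence.

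**Step 2 (Ranking).** Sort the pixels so that $\widehat q_{j_1}(x)\ge\dots\ge\widehat q_{j_d}(x)$.

**Step 3 (Volume estimation).** Return $\widehat\delta(x)=\{j_1,\dots,j_{\widehat\tau}\}$, where

$$
\widehat\tau\in\operatorname*{argmax}_{0\le\tau\le d}\ \sum_b\widehat\nu_b(x)\,m\Big(\sum_{i\le\tau}\widehat q_{j_i}(x),\,\tau,\,v_b\Big).
$$

The method has $d+O(\rho^{-1}\log d)$ outputs, and Steps 2 and 3 take $O(\rho^{-1}d\log d)$ operations. It needs no knowledge of the noise, the neighborhoods or the scene distribution.

### 2.4 Multiclass segmentation

The approximation in Theorem 2 is uniform over $S$, so it survives any constraint on the prediction. Suppose the mask of each class $k$ satisfies Definition 1, with effective volume $s_{*,k}$, and the class scores are averaged with fixed weights $\alpha_k$. Maximize $\sum_k\alpha_k\pi_k(S_k\mid x)$ over any family of predictions, such as the non-overlapping ones. By Jensen's inequality, the mean-square regret within that family is at most $C(1+K\sqrt n)\sum_k\alpha_k/s_{*,k}$. We make no claim about the cost of this constrained maximization.

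## 3 Theory

### 3.1 Decorrelation and excess risk

Theorem 2 follows from two lemmas. The first bounds the errors at all $2^d$ predictions by covariances with a single fixed function of the mask. Define the square-summable vector $\Xi(Y)=(\Phi,\Psi)$ by

$$
\Phi_v=\frac{\mathbf 1(1\le V\le v)}{v},\qquad \Psi_{v,j}=\frac{Y_j\,\mathbf 1(1\le V\le v)}{v^{3/2}},\qquad v=1,2,\dots,\quad j\in[d].
$$

Since $\sum_{v\ge V}v^{-2}\le2/V$, we have

$$
\|\Xi\|^2\le 4/V\ \text{ if }V\ge1,\qquad \Xi=0\ \text{ if }V=0. \tag{2}
$$

**Lemma 5 (Decoupling).** *For any distribution of $(X,Y)$, let $\Delta(x)^2=\sum_j\|\operatorname{Cov}(\Xi,Y_j\mid X=x)\|^2$. Then*

$$
\max_S|M(S\mid x)-\pi(S\mid x)|\le14\,\Delta(x).
$$

The second lemma shows that noise makes these covariances small.

**Lemma 6 (Decorrelation).** *In every noisy image model with regular noise, and for every function $G=G(Y)$ with values in a Hilbert space,*

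$$
\sum_{j=1}^d\mathbb E\|\operatorname{Cov}(G,Y_j\mid X)\|^2\le 8K\big(n\,\mathbb E\|G\|^4\big)^{1/2}+\tfrac12\mathbb E\|G\|^2 .
$$

For example, $G=Y$ shows that the mean squared posterior covariance of two random labels is $O(d^{-1/2})$ for every prior.

The idea of the proof is as follows. If a pixel is correlated with $G$ given the image, then its measurement helps to predict $G$. Replacing that measurement by background noise must therefore increase the prediction error. The sum of these increases is the covariance between the error and a sum of about $n$ independent centered variables, so it has order at most $\sqrt n$.

Next we account for estimation. Treat the fitted functions as fixed. Let $\mathcal E_{\rm pix}$ be the excess cross-entropy risk of $\widehat q$, summed over pixels, and let $\mathcal E_{\rm vol}$ be that of $\widehat\nu$.

**Theorem 7 (Excess risk bound).** *In every noisy image model with regular noise,*

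$$
\mathbb E R_{\widehat\delta}(X)\le C\Big(\sqrt{\frac{1+K\sqrt n}{s_*}}+\sqrt{\frac{\mathcal E_{\rm pix}}{s_*}}+\sqrt{\mathcal E_{\rm vol}}+\rho\Big).
$$

Under independence, Corollary 12 of Dai and Li (2023) gives an estimation term of order $\sqrt{d\,\mathcal E_{\rm pix}}$. Here that term involves only the excess cross-entropy per foreground pixel.

### 3.2 Optimality of the rate

**Theorem 8 (Lower bound).** *Let $\gamma=0$ and let $(F_0,F_1)$ be regular. Let $I$ and $\varsigma$ be the mean and variance of $\log(f_1/f_0)$ under $F_1$. There are universal constants $c,C_0$ with the following property. For every integer $s\ge C_0$ with $sI-2\sqrt{s\varsigma}\ge C_0$, there is a noisy image model with $r=1$, size at least $s$ and $n\le C_0s$, in which every ranking rule satisfies*

$$
\mathbb P\big(R_\delta(X)\ge c\big)\ge\frac{c}{1+\sqrt{s\varsigma}}.
$$

Consider all models with $r=1$, size at least $s$ and $n\le C_0s$. For every fixed regular noise with at least two states, Theorems 2 and 8 show that the worst-case mean-square regret of RankVol is $\Theta(s^{-1/2})$. No other way of selecting the volume improves this order.

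For $F_z=N(\sqrt t\,z,1)$ with $z\in\{0,1\}$ and $t\le1$, we have $\chi^2=e^t-1$. Testing against $\operatorname{sign}(w-\sqrt t/2)$ gives $\sigma\ge c\sqrt t$, so $K\le C/\sqrt t$. Also $I=t/2$ and $\varsigma=t$. The worst-case rate is therefore $\Theta(1/\sqrt{ts})$, uniformly over $t\le1$ and $ts\ge C$.

### 3.3 Relation between RankVol and RankSEG

Let $\delta^{\rm ind}$ be the population RankSEG rule. Among the sets $J_\tau(x)$, it maximizes the expected metric computed as if the labels were independent with probabilities $p_j(x)$.

**Theorem 9 (The threshold $\sqrt d$).** *Fix a regular noise.*

*(i) In every noisy image model of size at least $s\ge1$,*
$$
\mathbb E R_{\delta^{\rm ind}}(X)^2\le C_F^{\,r}\,\frac{\sqrt d}{s}.
$$

*(ii) Let $\gamma=0$ and $|\mathcal Z|\ge2$. If $s\to\infty$ and $s/\sqrt d\to0$, there are models with $r=1$, size at least $s$ and $n=O(s)$, in which $\mathbb P(R_{\delta^{\rm ind}}(X)\ge1/13)\to1$.*

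In the models of part (ii), the regret of RankVol tends to zero. Thus RankSEG has an adequate ranking there, and its loss comes from the Poisson-binomial volume.

For large objects, the scene need not be discrete.

**Theorem 10 (Arbitrary clean images).** *Fix $t,L,\alpha>0$ and $r\ge1$. In Definition 1, let $\mathcal Z=[0,1]$ and $F_z=N(z,1/t)$, and let every $\varphi_j(\cdot,u)$ be $L$-Lipschitz. As $d\to\infty$, the excess risks of $\delta^\circ$ and $\delta^{\rm ind}$ tend to zero, uniformly over all such models of size at least $\alpha d$.*

### 3.4 Necessity of the conditions

**Theorem 11.** *Let $\gamma=0$. In each of the following cases there are models as in Definition 1, of size at least $cd$, in which every ranking rule has regret at least $c$ with probability tending to one as $d\to\infty$:*

*(i) the $F_z$ are linearly dependent and $r=1$;*

*(ii) the noise is regular, $|\mathcal Z|\ge2$, and $r=\lceil C_F\log d\rceil$.*

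Since $K\le C_F^r$, Theorem 2 gives vanishing regret for objects of this size when the noise is regular and $r\le c_F\log d$. The logarithmic order is therefore exact. Moreover, among finite noise families with $\chi^2<\infty$, linear independence is necessary and sufficient for the ranking principle to hold for all large objects.

## 4 Conclusions and future work

**Summary.** Independent noise in the image can replace conditional independence of the labels. For any mask distribution, near-Bayes Dice and IoU segmentation of a sufficiently visible object needs only the pixel probabilities and the distribution of the volume. For objects much larger than $\sqrt d$ pixels, the pixel probabilities alone suffice.

**Limitation and future work.** (i) Our rate is sharp for the mean-square regret. For the mean regret, the bounds leave a gap between $s^{-1/2}$ and $s^{-1/4}$. (ii) The model in Theorem 8 has $d$ much larger than $s$, and faster rates may hold when the two are comparable. (iii) The constant $K$ is large when there are many similar states. (iv) Global disagreement between annotators that leaves no trace in the image is outside the model, and Theorem 11 shows that such hidden variables can defeat ranking. (v) We have not evaluated RankVol experimentally.

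## Appendix A. Technical proofs

We write $\tau\vee v=\max(\tau,v)$ and $p(S)=\sum_{j\in S}p_j$. In the lower bounds, $\eta$ is a sufficiently small universal constant such that $1/\eta$ is an integer.

### A.1 Proof of Lemma 5

All expectations are conditional on $X=x$. The claim is trivial for $S=\emptyset$. Otherwise put $\tau=|S|$, $T=T_S$ and $a=\mathbb ET$. For every square-summable $\zeta$, the Cauchy–Schwarz inequality gives

$$
|\operatorname{Cov}(\langle\zeta,\Xi\rangle,T)|\le\|\zeta\|\sqrt\tau\,\Delta. \tag{3}
$$

For $v\ge1$, let $g(v)=\partial_am(a,\tau,v)$ and $\omega(v)=(\tau\vee v)^{-2}$. Put $g(0)=\omega(0)=0$. By Lemma 12 and Taylor's theorem,

$$
|m(T,\tau,V)-m(a,\tau,V)-g(V)(T-a)|\le2\,\omega(V)(T-a)^2.
$$

This also holds when $V=0$, since both sides vanish. As $T-a$ is centered,

$$
|M(S\mid x)-\pi(S\mid x)|\le|\operatorname{Cov}(g(V),T)|+2\operatorname{Cov}\big(\omega(V)(T-a),T\big). \tag{4}
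$$

For the first term, $g(v)\to0$ as $v\to\infty$. Telescoping gives $g(V)=\sum_{v\ge1}\zeta_v\Phi_v$ with $\zeta_v=v\,(g(v)-g(v+1))$. By Lemma 12,

$$
\|\zeta\|^2\le16\sum_{v\ge1}\frac{v^2}{(\tau\vee v)^4}\le\frac{32}{\tau}.
$$

By (3), the first term of (4) is at most $6\Delta$.

For the second term, let $b_v=v^{-2}-(v+1)^{-2}\le2v^{-3}$. Then $\omega(V)=\sum_{v\ge\tau}b_v\mathbf 1(1\le V\le v)$, and hence

$$
\omega(V)(T-a)=\sum_{v\ge\tau}\sum_{j\in S}b_vv^{3/2}\,\Psi_{v,j}-\sum_{v\ge\tau}a\,b_vv\,\Phi_v .
$$

The squared coefficients sum to at most

$$
4\tau\sum_{v\ge\tau}v^{-3}+4\tau^2\sum_{v\ge\tau}v^{-4}\le8\sum_{v\ge\tau}v^{-2}\le\frac{16}{\tau}.
$$

By (3), the second term of (4) is at most $8\Delta$. ∎

### A.2 Proof of Lemma 6

Let $X^{-j}$ be $X$ with the measurements in $N_j$ deleted. Put

$$
H=\mathbb E[G\mid Z,U],\qquad h(X)=\mathbb E[H\mid X],\qquad h_{-j}=\mathbb E[H\mid X^{-j}],\qquad \ell=\|H-h(X)\|^2 .
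$$

By Minkowski's and Jensen's inequalities, $(\mathbb E\ell^2)^{1/2}\le4(\mathbb E\|G\|^4)^{1/2}$.

*Step 1: the neighborhoods have small total predictive value.* Let $\widetilde X^j$ be $X$ with the measurements in $N_j$ replaced by independent draws from $F_0$. Then $h(\widetilde X^j)$ is a randomized estimator of $H$ based on $X^{-j}$, so its mean squared error is at least that of $h_{-j}$. Changing measure conditionally on $(Z,U)$ gives

$$
\mathbb E\|H-h_{-j}\|^2\le\mathbb E\|H-h(\widetilde X^j)\|^2=\mathbb E[\ell L_j],\qquad L_j=\prod_{i\in N_j}\frac{f_0(W_i)}{f_{Z_i}(W_i)} .
$$

The left side equals $\mathbb E\ell+\mathbb E\|h-h_{-j}\|^2$. Therefore

$$
\mathbb E\|h-h_{-j}\|^2\le\mathbb E[\ell\,(L_j-1)]. \tag{5}
$$

Each neighborhood meets at most $r(r-1)$ others. Greedy coloring thus divides $[d]$ into at most $r^2$ classes, each with pairwise disjoint neighborhoods.

Within a class, the variables $L_j-1$ are independent and centered given $(Z,U)$. Their conditional variances are at most $\chi_r^2:=(1+\chi^2)^r-1$, and they vanish when $Z$ is zero on $N_j$. Their sum therefore has second moment at most $\chi_r^2n$. Sum (5) over a class, apply Cauchy–Schwarz, and add the classes. This gives

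$$
\sum_j\mathbb E\|h-h_{-j}\|^2\le4r^2\chi_r\big(n\,\mathbb E\|G\|^4\big)^{1/2}. \tag{6}
$$

*Step 2: posterior covariance forces predictive value.* Consider a patch $Z'\in\mathcal Z^k$, with $k\le r$ and any distribution $q$. Let $W'$ be its measurement, with product densities $f_z$. We claim that for every centered real function $\psi(Z')$ and every $\varphi(Z')\in[0,1]$,

$$
\mathbb E\operatorname{Cov}(\psi,\varphi\mid W')^2\le\Big(\frac{1+\chi^2}{\sigma^2}\Big)^{r}\,\mathbb E\big(\mathbb E[\psi\mid W']\big)^2. \tag{7}
$$

Put $a_z=q_z\psi(z)$. We have $|\operatorname{Cov}(\psi,\varphi\mid W')|\le\mathbb E[\,|\psi|\mid W']$. Since $(x,y)\mapsto x^2/y$ is jointly convex, the left side of (7) is at most

$$
\int\frac{(\sum_z|a_z|f_z)^2}{\sum_zq_zf_z}\le\|a\|_1^2\,(1+\chi^2)^k.
$$

On the other hand, applying the definition of $\sigma$ to one coordinate at a time gives

$$
\mathbb E\big|\mathbb E[\psi\mid W']\big|=\int\Big|\sum_za_zf_z\Big|\ge\sigma^k\|a\|_1 .
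$$

Jensen's inequality and $\sigma\le1$ now prove (7).

Apply (7) conditionally on $X^{-j}$, with $Z'=Z_{N_j}$ and $\varphi=\varphi_j$, to each coordinate of

$$
\psi=\mathbb E[H\mid Z_{N_j},X^{-j}]-h_{-j}.
$$

Given $Z_{N_j}$, the measurement $W_{N_j}$ is independent of $(Z,X^{-j})$. Hence $\mathbb E[\psi\mid X]=h-h_{-j}$ and $\operatorname{Cov}(\psi,\varphi_j\mid X)=\operatorname{Cov}(H,\varphi_j\mid X)$. Together with (6), this yields

$$
\sum_j\mathbb E\|\operatorname{Cov}(H,\varphi_j\mid X)\|^2\le4K\big(n\,\mathbb E\|G\|^4\big)^{1/2}. \tag{8}
$$

*Step 3: label randomness.* Since $Y$ and $W$ are independent given $(Z,U)$,

$$
\operatorname{Cov}(G,Y_j\mid X)=\operatorname{Cov}(H,\varphi_j\mid X)+\mathbb E\big[\operatorname{Cov}(G,Y_j\mid Z,U)\mid X\big].
$$

Given $(Z,U)$, the variables $Y_j-\varphi_j$ are orthogonal and have variance at most $1/4$. Bessel's inequality gives

$$
\sum_j\|\operatorname{Cov}(G,Y_j\mid Z,U)\|^2\le\tfrac14\,\mathbb E[\|G\|^2\mid Z,U]. \tag{9}
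$$

The lemma follows from (8), (9), Jensen's inequality and $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$. ∎

### A.3 Proof of Theorem 2

Since $\delta^\circ$ maximizes $\pi$, Lemma 5 gives

$$
R_{\delta^\circ}(x)\le2\max_S|M(S\mid x)-\pi(S\mid x)|\le28\,\Delta(x). \tag{10}
$$

By (2), $\mathbb E\|\Xi\|^2\le(\mathbb E\|\Xi\|^4)^{1/2}\le4/s_*$. Lemma 6 with $G=\Xi$ then gives $\mathbb E\Delta^2\le(32K\sqrt n+2)/s_*$. ∎

### A.4 Proof of Theorem 3

Let $W=AY+\xi$, $h(X)=\mathbb E[\Xi\mid X]$ and $\ell=\|\Xi-h(X)\|^2$. Differentiating Bayes' formula gives

$$
\partial h/\partial w_i=\operatorname{Cov}(\Xi,(AY)_i\mid X),
$$

and these derivatives are bounded. Gaussian integration by parts, conditionally on $(Y,U)$, yields

$$
\mathbb E[\ell\,\langle AY,\xi\rangle]=-2\sum_i\mathbb E\Big[(AY)_i\Big\langle\Xi-h,\frac{\partial h}{\partial w_i}\Big\rangle\Big]=-2\sum_i\mathbb E\|\operatorname{Cov}(\Xi,(AY)_i\mid X)\|^2 .
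$$

The last sum is at least $t\,\mathbb E\Delta^2$, because $A^\top A\succeq tI$. The left side has absolute value at most

$$
(\mathbb E\ell^2)^{1/2}(\mathbb E\|AY\|^2)^{1/2}\le\frac{16}{s_*}\sqrt{\kappa t\,\mathbb EV}.
$$

Now apply (10). ∎

### A.5 Proof of Theorem 7

The rule $\widehat\delta$ maximizes $\widehat\pi(S\mid x)=\sum_b\widehat\nu_b\,m(\widehat q(S),|S|,v_b)$ over all sets. Hence $R_{\widehat\delta}\le28\Delta+2\max_S|\pi-\widehat\pi|$.

We pass from $\pi$ to $\widehat\pi$ in three steps, using Lemma 12.

1. Since $|p(S)-\widehat q(S)|\le\sqrt{|S|}\,\|p-\widehat q\|_2$, replacing $p$ by $\widehat q$ changes the score by at most $2\|p-\widehat q\|_2\,\mathbb E[V^{-1/2};V\ge1\mid X]$.
2. Replacing $V$ by the representative of its bin changes it by at most $6\rho$.
3. Replacing the true bin probabilities by $\widehat\nu$ changes it by at most three times their total variation distance.

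By Pinsker's inequality, $\mathbb E\|p-\widehat q\|_2^2\le\mathcal E_{\rm pix}/2$, and the expected total variation distance is at most $\sqrt{\mathcal E_{\rm vol}/2}$. Also $\mathbb E[V^{-1};V\ge1]\le1/s_*$. The result follows from Cauchy–Schwarz and the bound on $\mathbb E\Delta^2$ in A.3. ∎

### A.6 Proof of Theorem 8

We hide a block among just enough locations to make its detection borderline, as in orthogonal signaling at capacity (Gallager, 1968).

*The model.* The image consists of a region $Q$ of $5s$ pixels, $k$ small blocks of $s$ pixels, and $k'$ large blocks of $s/\eta$ pixels, all disjoint. There is no context. On $Q$, set $Z_j=0$ and $\varphi_j=1/5$. Elsewhere $Y_j=Z_j$.

Exactly one block has state $1$, and the others have state $0$. Each small block is chosen with probability $\alpha$, and the large blocks share the remaining probability equally. The size is at least $s$, and $n\le s/\eta$.

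Let $\Lambda_B=\prod_{j\in B}f_1(W_j)/f_0(W_j)$. The posterior probability of block $B$ is proportional to its *weight*, defined as its prior probability times $\Lambda_B$.

*The parameters.* Condition on a given small block $B$ being chosen. By Chebyshev's inequality, $\log\Lambda_B$ lies within $2\sqrt{s\varsigma}$ of $sI$ with probability at least $3/4$. Cover this range by intervals of length $\log1.1$. We obtain $\lambda\ge e^{C_0}$ such that

$$
\mathbb P(\lambda\le\Lambda_B\le1.1\lambda)\ge\frac{c}{1+\sqrt{s\varsigma}}. \tag{11}
$$

Put $\alpha=1/(7\lambda)$ and $k=\lfloor\eta/(4\alpha)\rfloor$. For large $C_0$, we have $\eta/8\le k\alpha\le\eta/4$.

*The posterior.* The other likelihood ratios are independent of each other and of $\Lambda_B$. They have mean one and finite variance. By Markov's inequality, the other small blocks have total weight at most $\eta$ with probability at least $3/4$.

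Choose $k'$ so large that, with probability at least $3/4$, every large block has weight at most $\eta$ and their total weight lies in $[1-2\eta,1+\eta]$. This is possible by Chebyshev's inequality and a union bound.

Suppose these two events and the event in (11) all occur. The weight of $B$ then lies in $[1/7,1.1/7]$, and the total weight is at least one. So $B$ has posterior probability $w\in[1/9,1/7]$. Every other block has posterior probability at most $\eta$, and so do the other small blocks together.

Lemma 14 applies, with $p_j<1/5$ outside $Q$. Every ranking rule therefore has regret at least $1/54-C\eta\ge1/60$. Summing over the choice of $B$, this happens with probability at least $k\alpha/2\ge\eta/16$ times the bound in (11). ∎

### A.7 Proof of Theorem 9

Let $\mu=\mathbb E[V\mid X]$, so that $\mu\ge s$, and put $\overline M(S)=m(p(S),|S|,\mu)$. By Lemmas 5 and 12,

$$
\max_S|M(S\mid X)-\overline M(S)|\le14\Delta+\frac{6\sqrt{\operatorname{Var}(V\mid X)}}{\mu}. \tag{12}
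$$

The same inequality applies to independent labels with probabilities $p_j(X)$. For those labels, $\operatorname{Var}V\le\mu$. Also $\Delta^2\le\sqrt6/\mu$, by (2), (9) and Lemma 13. The right side of (12) is then at most $28/\sqrt\mu$.

Since $\overline M$ is maximized by some $J_\tau$, it follows that

$$
\overline M(\delta^{\rm ind})\ge\max_S\overline M(S)-56/\sqrt\mu. \tag{13}
$$

Combining (12) and (13),

$$
R_{\delta^{\rm ind}}\le28\Delta+\frac{12\sqrt{\operatorname{Var}(V\mid X)}}{s}+\frac{56}{\sqrt s}. \tag{14}
$$

*Part (i).* By linear independence, there are bounded functions $e_z$ with $\int e_z\,dF_{z'}=\mathbf 1(z=z')$. Define

$$
\widehat\varphi_j=\sum_{z\in\mathcal Z^{N_j}}\varphi_j(z,U)\prod_{i\in N_j}e_{z_i}(W_i).
$$

Then $|\widehat\varphi_j|\le C_F^r$ and $\mathbb E[\widehat\varphi_j\mid Z,U]=\varphi_j$. Estimators with disjoint neighborhoods are independent given $(Z,U)$. Hence

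$$
\mathbb E\operatorname{Var}(V\mid X)\le\mathbb E\Big(V-\sum_j\widehat\varphi_j\Big)^2\le\frac d4+dr^2C_F^{2r}.
$$

By A.3, $\mathbb E\Delta^2\le C_F^r\sqrt d/s$. So (14) proves the claim when $s\ge\sqrt d$. Otherwise it is trivial, since the regret is at most one.

*Part (ii).* We may take $s$ to be an integer. Divide the pixels into $B$, $Q$ and $O$, with $|B|=s$ and $|Q|=5s$. On $B\cup Q$ the state is $0$, with $\varphi_j=1$ on $B$ and $\varphi_j=1/5$ on $Q$.

On $O$, let $Y_j=Z_j$, and choose between two alternatives with equal probability. Under the first, $Z_O=0$. Under the second, the states are independent Bernoulli variables with mean $\epsilon=2s/(\eta|O|)$. Thus $n=s/\eta$.

We first show that the alternatives cannot be distinguished, by the second-moment calculation for sparse mixtures (Ingster, 1997). Put $l_j=f_1(W_j)/f_0(W_j)$. The likelihood ratio of the alternatives is $\prod_{j\in O}(1-\epsilon+\epsilon l_j)$. Under the first alternative its variance is at most $(1+\epsilon^2\chi^2)^{|O|}-1$. This tends to zero because $\epsilon^2|O|=O(s^2/d)$. So the two distributions of $X$ are $o(1)$ apart in total variation, and both posterior probabilities tend to $1/2$.

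The probability that the second alternative holds and $V<s/\eta$ tends to zero. Its conditional probability given $X$ therefore tends to zero in probability.

For $j\in O$ we have $p_j\le2\epsilon l_j$, and so $(p_j-\eta)_+\le p_j^2/(4\eta)\le\epsilon^2l_j^2/\eta$. Under the first alternative, $\sum_O\epsilon^2l_j^2$ has mean $o(1)$, while $\sum_O2\epsilon l_j$ has mean $4s/\eta$ and variance $o(1)$. Consequently, with probability tending to one, the hypotheses of Lemma 14 hold with $w\ge1/2-\eta$, and

$$
\frac{s}{3\eta}\le\mu\le\frac{7s}{\eta}.
$$

On this event, let $D(S)=2p(S)/(|S|+\mu)$. The function $\overline M$ is $D$ for Dice and $D/(2-D)$ for IoU. In both cases, (13) shows that $S=\delta^{\rm ind}(X)$ maximizes $D$ up to $o(1)$.

Since $p(S)\le7s+\eta|S|$, we have $D(S)\le42\eta\le1/5$. Since $D(B)\ge\eta/4$, we also have $D(S)\ge\eta/8$ for large $s$, and so $|S|+\mu\le16\mu/\eta=O(s)$. With $k=|Q\setminus S|$,

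$$
o(1)\ge D(S\cup Q)-D(S)=\frac{k\,(2/5-D(S))}{|S|+\mu+k}\ge\frac{ck}{s}.
$$

Hence $k\le\eta s$ for large $s$. Lemma 14 gives regret at least $1/12-C\eta\ge1/13$. ∎

### A.8 Proof of Theorem 10

Steps 1 and 3 of A.2 do not use finiteness of $\mathcal Z$. They hold here with $\chi^2=e^t-1$ and $n\le d$.

We replace (7) by the following statement. For every $\epsilon>0$ there is $\beta=\beta(\epsilon,t,L,r)$ such that, for every patch distribution, every centered $\psi$ and every $L$-Lipschitz $\varphi$ with values in $[0,1]$,

$$
\mathbb E\operatorname{Cov}(\psi,\varphi\mid W')^2\le\beta u^2+4\epsilon\,\mathbb E\psi^2,\qquad u^2:=\mathbb E\big(\mathbb E[\psi\mid W']\big)^2. \tag{15}
$$

To prove it, let $\underline f(w)$ and $\overline f(w)$ be the minimum and maximum of the Gaussian density $f_z(w)$ over $z\in[0,1]^k$. The left side of (15) is at most

$$
2u^2+2\int\frac{\big(\mathbb E[\psi(Z')\varphi(Z')f_{Z'}(w)]\big)^2}{\underline f(w)}\,dw .
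$$

The function $\overline f^{\,2}/\underline f$ is integrable. So the integral outside a sufficiently large closed ball $\mathcal B$ is at most $\epsilon\,\mathbb E\psi^2$.

The functions $z\mapsto\varphi(z)f_z(w)$, for $w\in\mathcal B$ and all admissible $\varphi$, are uniformly bounded and equicontinuous. By the Arzelà–Ascoli and Weierstrass theorems, for any $\epsilon'>0$ they are all within uniform distance $\epsilon'$ of a fixed finite set of polynomials.

Gaussian convolution is invertible on polynomials of bounded degree. Each of these polynomials therefore has the form $z\mapsto\mathbb E[P(W')\mid Z'=z]$ for a polynomial $P$. Let $b^2$ bound $\mathbb E[P(W')^2\mid Z'=z]$ over these finitely many $P$ and all $z$. Then

$$
\big|\mathbb E[\psi(Z')\varphi(Z')f_{Z'}(w)]\big|\le bu+\epsilon'(\mathbb E\psi^2)^{1/2}\qquad(w\in\mathcal B).
$$

Choosing $\epsilon'$ so that $2\epsilon'^2\int_{\mathcal B}1/\underline f\le\epsilon$ proves (15).

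Now use (15) in Step 2 of A.2. There $\mathbb E\|\psi\|^2\le\mathbb E\|G\|^2$, so we obtain

$$
\sum_j\mathbb E\|\operatorname{Cov}(G,Y_j\mid X)\|^2\le\big(8r^2\beta\chi_r\sqrt d+8\epsilon d+1\big)\big(\mathbb E\|G\|^4\big)^{1/2}.
$$

Both $G=\Xi$ and $G=V/d^{3/2}$ satisfy $(\mathbb E\|G\|^4)^{1/2}=O(1/d)$, uniformly over the models. Letting $d\to\infty$ and then $\epsilon\to0$, the left side tends to zero uniformly for both.

The first choice gives $\mathbb E\Delta^2\to0$. The second gives $\mathbb E\operatorname{Var}(V\mid X)=o(d^2)$, because

$$
\operatorname{Var}(V\mid X)=\sum_j\operatorname{Cov}(V,Y_j\mid X)\le d^2\Big(\sum_j\operatorname{Cov}(V/d^{3/2},Y_j\mid X)^2\Big)^{1/2}.
$$

The theorem follows from (10) and (14). ∎

### A.9 Proof of Theorem 11

Let $s=\lfloor\eta^2d/4\rfloor$, and divide the pixels into $B$, $Q$ and $O$, with $|B|=s$ and $|Q|=5s$. Draw a bit $\theta$ with $\mathbb P(\theta=0)=1/8$. Set $\varphi_j=1-\theta$ on $B$, $\varphi_j=1/5$ on $Q$, and $\varphi_j=\eta\theta$ on $O$. The size is at least $s$.

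Since $\eta|O|\ge2s/\eta$, Lemma 14 applies for large $d$, with $w=\mathbb P(\theta=0\mid X)$. Every ranking rule has regret at least $1/60$ whenever $w\in[1/9,1/7]$. It thus suffices to encode $\theta$ in every neighborhood of the scene, in such a way that the two conditional distributions of $X$ are $o(1)$ apart in total variation.

*(i)* The coefficients of a linear dependence among probability measures sum to zero. So there are distributions $q^0,q^1$ on $\mathcal Z$ with disjoint supports and $\sum_zq^0_zF_z=\sum_zq^1_zF_z$. Draw the states independently from $q^\theta$. Each $Z_j$ determines $\theta$, while $X$ is independent of $\theta$.

*(ii)* Divide the pixels into groups with between $\lfloor r/2\rfloor$ and $r$ elements, and let $N_j$ be the group containing $j$. Given $\theta$, fill the groups independently with uniform binary strings of parity $\theta$.

Put $\bar f=(f_0+f_1)/2$ and $g=(f_0-f_1)/(f_0+f_1)$. The measurements in a group have density

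$$
\prod_i\bar f(w_i)\,\Big(1+(-1)^\theta\prod_ig(w_i)\Big).
$$

Here $\int g\bar f=0$, and $\vartheta:=\int g^2\bar f<1$ because $F_0$ and $F_1$ are not mutually singular. For each $\theta$, the $\chi^2$-divergence of the distribution of $X$ from $\bar f^{\otimes d}$ is at most $(1+\vartheta^{\lfloor r/2\rfloor})^d-1$. This tends to zero when $C_F$ is large enough. ∎

## Appendix B. Auxiliary lemmas

**Lemma 12.** *Both extended metrics satisfy $0\le m\le3$. For $\tau,v\ge1$, the function $g=\partial_am$ is Lipschitz in $(a,v)$, and*

$$
0\le g\le\frac2{\tau\vee v},\qquad |\partial_ag|,\ |\partial_vg|\le\frac4{(\tau\vee v)^2}\quad\text{wherever the derivatives exist.}
$$

*For all $\tau\ge0$ and distinct $v,v'\in\{0\}\cup[1,\infty)$,*

$$
|m(a,\tau,v)-m(a,\tau,v')|\le\frac{6\,|v-v'|}{v\vee v'}.
$$

*Proof.* For Dice, $g=2/(\tau+v+\gamma)$. For IoU, $g=(\tau+v+2\gamma)/u^2$, where

$$
u=\tau+\gamma+(v-a)_+\ge(\tau\vee v)+\gamma.
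$$

Since $\tau+v+2\gamma\le2u$, the bounds on $g$ and its derivatives follow by differentiation. The tangent extension adds at most $\tau\cdot2/\tau$ to a value in $[0,1]$, so $m\le3$.

Next, $|\partial_vm|\le2/v$ for $v\ge1$. For Dice, $|\partial_vm|=m/(\tau+v+\gamma)$ and $m\le2$. For IoU, $\partial_vm$ equals $-(a+\gamma)/u^2$ when $a<v$, and $(a-2v-\gamma)/u^2$ when $a>v$. Both have absolute value at most $1/u$.

If $\min(v,v')\ge(v\vee v')/2$, the last claim follows by integration. Otherwise it follows from $0\le m\le3$. ∎

**Lemma 13.** *A sum $\Gamma$ of independent Bernoulli variables with mean $\mu>0$ satisfies $\mathbb E[\Gamma^{-2};\Gamma\ge1]\le6/\mu^2$.*

*Proof.* For integers $v\ge1$, we have $v^{-2}\le6/((v+1)(v+2))$. Moreover,

$$
\mathbb E\frac1{(\Gamma+1)(\Gamma+2)}=\int_0^1x\,\mathbb E(1-x)^\Gamma\,dx\le\int_0^\infty xe^{-\mu x}\,dx=\frac1{\mu^2}.\qquad∎
$$

**Lemma 14.** *Let $\gamma=0$, $0<\eta\le1/10$ and $s\ge\eta^{-2}$. Divide the pixels into $B$, $Q$ and $O$, with $|B|=s$ and $|Q|=5s$. Consider a distribution of $Y$, with marginals $p_j$ and expected score $M$, under which the labels on $Q$ are independent Bernoulli$(1/5)$ variables, independent of the other labels. Let $E$ be the event that all labels on $B$ are one and all labels on $O$ are zero, and let $w=\mathbb P(E)$. Suppose that*

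$$
\mathbb P(E^c,\ V<s/\eta)\le\eta,\qquad\sum_{j\in O}(p_j-\eta)_+\le s .
$$

*If $S\subseteq Q$ or $|Q\setminus S|\le\eta s$, then $M(B)-M(S)\ge w/6-C\eta$. In particular, this holds for every $J_\tau$ if $p_j<1/5$ outside $Q$.*

*Proof.* Every set satisfies $p(S)\le7s+\eta|S|$, and IoU is at most Dice. So the event $E^c$ contributes at most

$$
\eta+\frac{2(7s+\eta|S|)}{|S|+s/\eta}\le15\eta
$$

to $M(S)$.

Given $E$, the volume has mean $2s$, and both $T_S$ and $V$ have variance at most $s$. The Dice score of any set $S$ therefore differs by at most $2\eta$, in conditional mean absolute value, from

$$
D_0(S)=\frac{2\,(|S\cap B|+|S\cap Q|/5)}{|S|+2s}.
$$

We have $D_0(B)=2/3$. If $S\subseteq Q$, then $D_0(S)\le2/7$. If $|Q\setminus S|\le\eta s$, then $D_0(S)\le4/(8-\eta)$. The conditional gap for Dice is thus at least $1/6-C\eta$.

IoU is the image of Dice under the increasing $2$-Lipschitz map $x\mapsto x/(2-x)$ on $[0,1]$. This map sends $2/3$ to $1/2$ and $1/2$ to $1/3$, so the same gap holds for IoU.

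Finally, if $p_j<1/5$ outside $Q$, then every $J_\tau$ is contained in $Q$ or contains it. ∎
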